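# When Does Vanilla ERM Extrapolate? A Sharp Threshold for Combinatorial Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilinear combinatorial extrapolation, a predictor $\langle f(x),g(y)\rangle$ is trained on three blocks of a $2\times2$ array of product distributions and tested on the fourth. Under gradual spectral decay, the known guarantee for plain rank-$r$ empirical risk minimization (ERM) assumes that the fitted model is well conditioned. We ask when minimizing the training error forces this.

The answer is a sharp threshold. Suppose the three blocks have equal weight, and each shifted feature covariance lies between $\kappa_-$ and $\kappa_+$ times the unshifted one. If $\kappa_+-\kappa_-<2$, then at every rank up to that of the target, every best fit is well conditioned. Its error on the unseen block is at most a constant times the best rank-$r$ approximation error. No spectral gap or decay rate is needed. The result tolerates noise and inexact optimization, and it covers all local minima when $\kappa_->0$. If $\kappa_+-\kappa_-\ge2$, minimizing the training risk can drive the test risk to infinity, even with infinite noiseless data.

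## 1 Introduction

A model of pairs $(x,y)$ is often asked about combinations it has never seen, although it has seen each component. Simchowitz, Gupta and Zhang (2023), henceforth SGZ, formalize this as *combinatorial distribution shift*. Labels have conditional mean $\langle f^\star(x),g^\star(y)\rangle$, each argument comes from one of two populations, and training covers every pairing of populations except $(2,2)$. Their main structural assumption is that each feature covariance in population 2 is at most $\kappa_{\rm cov}$ times its counterpart in population 1.

**The conditioning problem.** The simplest method is to fit $\mathbb R^r$-valued embeddings by least squares. SGZ bound its test risk *provided* that the $r$-th singular value of the fit on the $(1,1)$-block is comparable to that of the target. They can verify this only when the target's squared $r$-th singular value dominates the sum of all later squared singular values. For gradual decay they introduce a double-stage procedure with overparametrization, balancing and distillation.

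Their example in which ERM fails uses a rank larger than that of the target. It does not address the usual regime, where the target has high rank and the model underfits. We ask: *can least squares prefer a degenerate fit when there is still signal left to explain?*

**Our contributions.** The answer is decided by an explicit margin $\beta$, which equals $2-\kappa_{\rm cov}$ in the basic case.

- If $\beta>0$, minimizers exist and are automatically well conditioned. Test error is at most $O(1/\beta)$ times training error, with no dependence on rank, dimension or spectrum (Theorem 2).
- For sufficiently expressive classes, single-stage ERM then has approximation error $O(r^{-1-2\gamma})$ under spectral decay $i^{-(1+\gamma)}$ (Theorem 3). SGZ obtain $r^{6-2\gamma}$ for this method, conditionally, and $r^{-2\gamma}$ for the double-stage procedure.
- If $\beta\le0$, every minimizing sequence can have divergent test risk. One target with $\kappa_{\rm cov}=3$ and exponential decay defeats every rank. The factor $1/\beta$ is also optimal (Theorem 4).

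### 1.1 Automatic conditioning of low-rank fits with a missing block

The core of the paper is a fact about matrices.

**Theorem 1.** *Let $M^\star$ have blocks $M^\star_{ij}=A_iB_j^\top$, $i,j\in\{1,2\}$, where $A_2^\top A_2\preceq\kappa A_1^\top A_1$ and $B_2^\top B_2\preceq\kappa B_1^\top B_1$ with $1\le\kappa<2$. Fix $r\le\operatorname{rank}M^\star$. Among matrices of rank at most $r$, the squared error outside the $(2,2)$-block has a minimizer, and every minimizer $\hat M$ satisfies*
$$\sigma_r(\hat M_{11})^2\ge c\,(2-\kappa)\,\sigma_r(M^\star_{11})^2,\qquad \|\hat M-M^\star\|_F^2\le\frac{C}{2-\kappa}\min_{\operatorname{rank}N\le r}\|N-M^\star\|_F^2,$$
*with universal constants $c,C>0$. For every $\kappa\ge2$ and every $r$, a minimizer can fail to exist.*

Thus a fit that never sees the $(2,2)$-block competes with the truncated SVD of the whole matrix. Theorem 1 is a special case of Theorems 2 and 4.

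### 1.2 Overview of proof techniques and notation

Without a spectral gap, $\hat M$ need not be close to any particular truncation of $M^\star$, so we do not use perturbation theory. We rewrite least squares as a choice of two subspaces and rotate the weakest pair of singular vectors *simultaneously*. If the weakest singular value is small and $\beta>0$, the gain on the top block exceeds the loss on the other two. The equality case of this calculation gives the counterexamples. Appendix A discusses related work, and Appendices B–D contain the remaining proofs.

**Notation.** Matrices may be Hilbert–Schmidt operators between real separable Hilbert spaces. We write $\|\cdot\|$ for the vector or operator norm, $N^+$ for the pseudoinverse, and $P^\perp=I-P$. All projections are orthogonal. Let $\Omega=\{(1,1),(1,2),(2,1)\}$, let $N_\Omega=(N_{ij})_{(i,j)\in\Omega}$, and let $\|N_\Omega\|_F^2=\sum_\Omega\|N_{ij}\|_F^2$.

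## 2 Problem Formulation

Let $\mathcal D_{i\otimes j}=\mathcal D_{\mathcal X,i}\otimes\mathcal D_{\mathcal Y,j}$ for $i,j\in\{1,2\}$.

**Assumption 2.1 (Bilinear representation).** The label $z$ satisfies $\mathbb E[z\mid x,y]=\langle f^\star(x),g^\star(y)\rangle_{\mathcal H}$. The covariances $\Sigma_{f,i}=\mathbb E_{\mathcal D_{\mathcal X,i}}[f^\star f^{\star\top}]$ and $\Sigma_{g,j}=\mathbb E_{\mathcal D_{\mathcal Y,j}}[g^\star g^{\star\top}]$ are trace class.

**Assumption 2.2 (Block coverage).** The two marginals on $\mathcal X$ are mutually singular, as are those on $\mathcal Y$. Moreover, $\mathcal D_{\rm train}=\sum_\Omega w_{ij}\mathcal D_{i\otimes j}$ with $w_{ij}>0$, and $\mathcal D_{\rm test}\le\kappa_{\rm tst}\sum_{i,j}\mathcal D_{i\otimes j}$.

This is narrower than the density-ratio assumption of SGZ. It includes their matrix completion model and the examples in their Section 3.4.

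**Assumption 2.3 (Change of covariance).** For some $0\le\kappa_-\le\kappa_+$ with $\kappa_+>0$,
$$\kappa_-\Sigma_{f,1}\preceq\Sigma_{f,2}\preceq\kappa_+\Sigma_{f,1},\qquad \kappa_-\Sigma_{g,1}\preceq\Sigma_{g,2}\preceq\kappa_+\Sigma_{g,1}.$$

The assumption of SGZ is the case $(\kappa_-,\kappa_+)=(0,\kappa_{\rm cov})$. The excess risk is $\mathcal R(f,g;\mathcal D)=\mathbb E_{\mathcal D}(\langle f,g\rangle-\langle f^\star,g^\star\rangle)^2$.

### 2.1 Reduction to matrix completion

Define $A_i:\mathcal H\to L^2(\mathcal D_{\mathcal X,i})$ by $A_1h=\langle f^\star(\cdot),h\rangle$ and $A_2h=\sqrt{w_{21}/w_{11}}\,\langle f^\star(\cdot),h\rangle$. Define $B_j$ likewise from $g^\star$, using $w_{12}/w_{11}$. Set $M^\star_{ij}=A_iB_j^\top$.

The same construction turns square-integrable $\mathbb R^r$-embeddings $(\hat f,\hat g)$ into a block matrix $\hat M$ of rank at most $r$. By mutual singularity, every such matrix arises. With $\Delta=\hat M-M^\star$,
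$$\mathcal R(\hat f,\hat g;\mathcal D_{\rm train})=w_{11}\|\Delta_\Omega\|_F^2,\qquad \mathcal R(\hat f,\hat g;\mathcal D_{2\otimes2})=\frac{w_{11}^2}{w_{12}w_{21}}\|\Delta_{22}\|_F^2.\tag{2.1}$$

Assumption 2.3 becomes
$$a_-A_1^\top A_1\preceq A_2^\top A_2\preceq a_+A_1^\top A_1,\qquad b_-B_1^\top B_1\preceq B_2^\top B_2\preceq b_+B_1^\top B_1,\tag{2.2}$$
where $a_\pm=\kappa_\pm w_{21}/w_{11}$ and $b_\pm=\kappa_\pm w_{12}/w_{11}$. Our matrix results allow any $0\le a_-\le a_+$ and $0\le b_-\le b_+$ with $a_+,b_+>0$.

**Definition 2.1 (Margin).**
$$\beta:=1+\sqrt{(1+a_-)(1+b_-)}-\sqrt{a_+b_+}.$$

For equal block weights, $\beta=2-(\kappa_+-\kappa_-)$. A pure rescaling of the covariances therefore has positive margin, however large the rescaling.

## 3 Algorithms and Main Results

**Additional notation.** Write $M=M^\star_{11}$, $\sigma_i^\star=\sigma_i(M)$ and $\mathsf{tail}_2(r)=\sum_{i>r}(\sigma_i^\star)^2$. The symbol $\lesssim_\star$ hides factors polynomial in $a_+,b_+,1/a_+,1/b_+$. Generic positive constants satisfy $C\lesssim_\star1$ and $c\gtrsim_\star1$. Note that $\beta\lesssim_\star1$.

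### 3.1 A meta-theorem for rank-constrained least squares

We observe $Y_{ij}=M^\star_{ij}+E_{ij}$ for $(i,j)\in\Omega$, where $\|E_{ij}\|\le\epsilon$. The loss is $\mathcal L(N)=\|N_\Omega-Y\|_F^2$, and $\mathcal L_r$ is its infimum over matrices of rank at most $r$. Such a matrix is a *$\zeta$-minimizer* if its loss is at most $\mathcal L_r+\zeta^2$.

**Theorem 2 (Main risk bound).** *Assume (2.2) and $\beta>0$. There is $c\gtrsim_\star1$ such that the following holds whenever $\sigma_r^\star>0$ and $\epsilon+\zeta\le c\beta\sigma_r^\star$.*

*(a) The infimum $\mathcal L_r$ is attained.*

*(b) Every $\zeta$-minimizer $\hat M$ satisfies $\sigma_r(\hat M_{11})^2\gtrsim_\star\beta(\sigma_r^\star)^2$ and*
$$\|\Delta_{22}\|_F^2\ \lesssim_\star\ \frac{\|\Delta_\Omega\|_F^2}{\beta}\ \lesssim_\star\ \frac{\mathsf{tail}_2(r)+r\epsilon^2+\zeta^2}{\beta}.$$

*(c) If $a_-,b_->0$, the bounds in (b) hold with $\zeta=0$ at every local minimizer of $(\hat A,\hat B)\mapsto\mathcal L(\hat A\hat B^\top)$ over factors with $r$ columns. Here all constants may also depend polynomially on $1/a_-$ and $1/b_-$.*

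For a $d\times d$ matrix with independent $\mathcal N(0,s^2)$ noise, $\epsilon=O(s\sqrt d)$ with high probability. For fixed $\beta$, the bound is then of order $\mathsf{tail}_2(r)+rds^2$. This is the usual guarantee for the truncated SVD of a fully observed matrix.

### 3.2 Single-stage empirical risk minimization

Let $\mathcal F,\mathcal G$ be finite classes of $\mathbb R^r$-embeddings bounded in norm by $\bar B$, and suppose $|z|\le\bar B^2$. Let $(\hat f,\hat g)$ minimize the empirical squared loss on $n$ independent training samples. Following SGZ, call it *$\alpha$-conditioned* if $\sigma_r(\hat M_{11})^2\ge(\sigma_r^\star)^2/\alpha$. Define
$$\mathsf{Apx}=\min_{\mathcal F\times\mathcal G}\mathcal R(\cdot\,;\mathcal D_{\rm train})-\inf_{\mathbb R^r\text{-embeddings}}\mathcal R(\cdot\,;\mathcal D_{\rm train}),\qquad \mathsf{Stat}=\frac{\bar B^4\log(2|\mathcal F||\mathcal G|/\delta)}{n}.$$
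In this subsection constants may also depend on $\kappa_{\rm tst}$ and $1/w_{ij}$.

**Theorem 3.** *Under Assumptions 2.1–2.3, suppose $\beta>0$ and*
$$\mathsf{Apx}+\mathsf{Stat}+\sqrt{\mathsf{tail}_2(r)\,\mathsf{Stat}}\le c\,\beta^2(\sigma_r^\star)^2$$
*for a sufficiently small $c\gtrsim_\star1$. With probability at least $1-\delta$, $(\hat f,\hat g)$ is $\alpha$-conditioned with $\alpha\lesssim_\star1/\beta$, and*
$$\mathcal R(\hat f,\hat g;\mathcal D_{\rm test})\lesssim_\star\beta^{-1}\big(\mathsf{tail}_2(r)+\mathsf{Apx}+\mathsf{Stat}\big).$$

If $\sigma_i^\star=O(i^{-(1+\gamma)})$, then $\mathsf{tail}_2(r)=O(r^{-1-2\gamma})$. No rank-$r$ predictor has risk below $\mathsf{tail}_2(r)$ even on $\mathcal D_{1\otimes1}$. Our expressivity condition differs from that of SGZ. Their classes contain the rank-$r$ truncation of the target, whereas ours must contain a nearly best rank-$r$ fit.

**Remark 3.1 (Large shifts).** Suppose the learner knows which samples lie in the top block. Randomly discarding a fixed fraction of the others achieves $\kappa_+\sqrt{w_{12}w_{21}}\le w_{11}$, and hence $\beta\ge1$. Theorem 3 then applies to the thinned distribution for every $\kappa_+$.

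### 3.3 Failure at and beyond the threshold

Take $E=0$. We say that least squares *diverges at rank $r$* if $\|N_{22}\|_F\to\infty$ along every sequence of matrices of rank at most $r$ with $\mathcal L(N)\to\mathcal L_r$.

**Theorem 4 (Sharpness).** *There are targets satisfying (2.2) with the following properties.*

*(a) For any $a_\pm,b_\pm$ with $\beta\le0$ and any $d$, the target has rank $2d$ and least squares diverges at every rank $r\le d$.*

*(b) For any $a_\pm,b_\pm$ with $0<\beta\le c$, the target has rank two, and every rank-one minimizer has $\sigma_1(\hat M_{11})^2\lesssim_\star\beta(\sigma_1^\star)^2$ and $\|\Delta_{22}\|_F^2\gtrsim_\star\mathsf{tail}_2(1)/\beta$.*

*(c) For $a_-=b_-=0$ and $a_+=b_+=3$, the target has $0<\sigma_i^\star\le2^{-i/4}$ for all $i$, and least squares diverges at every rank $r\ge1$.*

*All these targets can be realized by bounded embeddings with $\Sigma_{f,1}=\Sigma_{g,1}$.*

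### 3.4 Illustrative examples

**Example 1: The threshold in a $3\times3$ matrix.** Consider
$$\begin{pmatrix}1&0&\sqrt\kappa\\0&1&0\\0&\sqrt\kappa&?\end{pmatrix}.$$
The rank-two completion has missing entry $0$ and satisfies (2.2) with $a_-=b_-=0$ and $a_+=b_+=\kappa$. A rank-one fit with top-block directions $(\cos s,\sin s)$ and $(\sin t,\cos t)$ explains the squared norm
$$1-\cos^2(s+t)+\kappa\big(1+\cos(s+t)\cos(s-t)\big).$$
This is maximized at $s=t$ with $\cos2s=\min\{1,\kappa/2\}$. For $\kappa<2$ the predicted entry is $\pm\frac\kappa2\sqrt{(2+\kappa)/(2-\kappa)}$, which blows up as $\kappa\uparrow2$.

**Example 2: Local minima need a lower covariance bound.** Let $M^\star=\operatorname{diag}(1,0)$ with scalar blocks, which forces $a_-=b_-=0$. The rank-one loss is $(\hat A_1\hat B_1-1)^2+\hat A_1^2\hat B_2^2+\hat A_2^2\hat B_1^2$. It is at least $1$ whenever $|\hat A_2\hat B_2|\ge1$. So $\hat A=\hat B=(0,t)^\top$ is a local minimizer for every $t>1$, and it predicts $t^2$.

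## 4 Proof of the Meta-Theorem

We prove parts (a) and (b) here and part (c) in Appendix B. We repeatedly use this consequence of (2.2):
$$b_-MM^\top\preceq M^\star_{12}M_{12}^{\star\top}\preceq b_+MM^\top,\qquad a_-M^\top M\preceq M_{21}^{\star\top}M^\star_{21}\preceq a_+M^\top M.\tag{4.1}$$

### 4.1 Reformulation as subspace selection

For rank-$r$ projections $P,Q$, put
$$\Pi_{P,Q}Y=(PY_{11}Q,\ PY_{12},\ Y_{21}Q),\qquad F_Y(P,Q)=\|\Pi_{P,Q}Y\|_F^2.$$
Say that $(P,Q)$ *supports* $N_\Omega$ if $\Pi_{P,Q}N_\Omega=N_\Omega$. The observed blocks of any matrix of rank at most $r$ are supported by some pair. For that pair,
$$\mathcal L(N)=\|Y\|_F^2-F_Y(P,Q)+\|N_\Omega-\Pi_{P,Q}Y\|_F^2.\tag{4.2}$$

**Lemma 4.1.** *A triple $N_\Omega$ supported by $(P,Q)$ with $\operatorname{rank}N_{11}=r$ has a unique rank-$r$ completion. It satisfies $N_{2j}=N_{21}N_{11}^+N_{1j}$ for $j=1,2$. Moreover, $F_Y$ attains its maximum, and $\mathcal L_r=\|Y\|_F^2-\max F_Y$.*

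*Proof.* We have $N_{11}N_{11}^+=P$ and $N_{11}^+N_{11}=Q$. Block elimination shows that a completion has rank $r+\operatorname{rank}(N_{22}-N_{21}N_{11}^+N_{12})$, which proves the first claim. Such triples are dense in the range of $\Pi_{P,Q}$, so (4.2) gives $\mathcal L_r=\|Y\|_F^2-\sup F_Y$.

For attainment, maximize $\|U^\top Y_{11}V\|_F^2+\|U^\top Y_{12}\|_F^2+\|Y_{21}V\|_F^2$ over contractions $U,V$ with $r$ columns. This set is weakly compact, and the objective is weakly continuous on it because the $Y_{ij}$ are compact. Replacing $UU^\top$ and $VV^\top$ by rank-$r$ projections that dominate them cannot decrease the objective. ∎

### 4.2 Optimality forces conditioning

Fix $(P,Q)$, and view $X=PMQ$ as a map between their $r$-dimensional ranges. Let $\sigma$ be its smallest singular value, with unit singular vectors satisfying $Xv=\sigma u$ and $X^\top u=\sigma v$. Define
$$P_0=P-uu^\top,\qquad Q_0=Q-vv^\top,\qquad \nu=\|M-P_0MQ_0\|.$$
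Since $P_0MQ_0$ has rank less than $r$, we have $\nu\ge\sigma_r^\star>0$.

**Proposition 4.2.** *Suppose either that $F_Y(P,Q)\ge\max F_Y-\zeta^2$, or that $(P,Q)$ is a local maximizer, $b_->0$ and $\zeta=0$. Then*
$$\beta\nu^2\lesssim_\star\sigma^2+(\epsilon+\zeta)\nu.$$
*In the second case the constant also depends on $1/b_-$.*

*Proof.* Rescale so that $\nu=1$, and put $\eta=\epsilon+\zeta$. Since $\beta\lesssim_\star1$, we may assume that $\sigma$ and $\eta$ are below a small constant $c$. Set
$$H=MQM^\top+M^\star_{12}M_{12}^{\star\top},\qquad H'=M^\top PM+M_{21}^{\star\top}M^\star_{21}.$$

**Step 1: Optimality along two rotations.** Take unit vectors $u'\in\ker P$ and $v'\in\ker Q$. Let $u_s=u\cos s+u'\sin s$ and $v_t=v\cos t+v'\sin t$. (If a kernel is trivial, fix that angle at zero. The blocks it would control in Step 2 then vanish.) Define
$$\phi_Y(s,t)=F_Y(P_0+u_su_s^\top,\ Q_0+v_tv_t^\top)-F_Y(P,Q).$$
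Up to an additive constant, this equals
$$(u_s^\top Y_{11}v_t)^2+\|Q_0Y_{11}^\top u_s\|^2+\|Y_{12}^\top u_s\|^2+\|P_0Y_{11}v_t\|^2+\|Y_{21}v_t\|^2.\tag{4.3}$$
Let $\phi$ be the same function with $E=0$.

Because $P_0u_s=0$ and $Q_0v_t=0$, we have $\|M^\top u_s\|,\|Mv_t\|\le1$. By (4.1), $\sup|\phi_Y|\lesssim_\star1$ and $\sup|\phi-\phi_Y|\lesssim_\star\epsilon$. These functions are trigonometric polynomials of bounded degree, so the same bounds hold for their derivatives up to order four.

In the first case, $\phi_Y\le\zeta^2$ everywhere and $\phi_Y(0)=0$. A Taylor step of length $\zeta$ along the gradient gives $\|\nabla\phi_Y(0)\|\le C\zeta$. Adding the expansions at two opposite points of length $\sqrt\zeta$ gives $\nabla^2\phi_Y(0)\preceq C\zeta I$. When $\zeta=0$, these are the usual conditions for a local maximum. In both cases, therefore,
$$\|\nabla\phi(0)\|\le C\eta,\qquad\nabla^2\phi(0)\preceq C\eta I.\tag{4.4}$$

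Put $G=u^\top Hu-u'^\top Hu'$, $G'=v^\top H'v-v'^\top H'v'$ and $\tau=u'^\top Mv'$. Differentiating at the origin gives
$$\partial_s\phi=2u'^\top Hu,\quad \partial_s^2\phi=-2G,\quad \partial_t^2\phi=-2G',\quad \partial_s\partial_t\phi=2\big[(u^\top Mv')(u'^\top Mv)+\sigma\tau\big].$$

**Step 2: The weak pair interacts with the discarded directions.** Let $p=\|Q^\perp M^\top u\|$ and $q=\|P^\perp Mv\|$, both at most $1$. We show that $p,q\gtrsim_\star1$.

By (4.4) and (4.1), every choice of $u'$ satisfies
$$u'^\top Hu'\le u^\top Hu+C\eta\lesssim_\star p^2+\sigma^2+\eta.\tag{4.5}$$
Since $H\succeq MQM^\top$, this and its symmetric counterpart give
$$q^2\le\|P^\perp MQ\|^2\lesssim_\star p^2+\sigma^2+\eta,\qquad p^2\le\|PMQ^\perp\|^2\lesssim_\star q^2+\sigma^2+\eta.\tag{4.6}$$

We also have $\|P^\perp MQ^\perp\|^2\lesssim_\star p^2+q^2+\sigma^2+\eta$. In the first case this holds because, for all $u',v'$, (4.3) gives
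$$\tau^2-u^\top Hu-v^\top H'v\le\phi(\pi/2,\pi/2)\le C\eta.$$
In the second case it follows from (4.5) and $H\succeq b_-MM^\top$.

Finally,
$$M-P_0MQ_0=\sigma uv^\top+PMQ^\perp+P^\perp MQ+P^\perp MQ^\perp$$
has norm one, so $1\lesssim_\star p^2+q^2+\sigma^2+\eta$. As $\sigma$ and $\eta$ are small, (4.6) yields $p,q\gtrsim_\star1$.

**Step 3: The first-order condition.** Now choose $u',v'$ so that
$$M^\top u=\sigma v+pv',\qquad Mv=\sigma u+qu'.$$
Let $\Theta=b_+MM^\top-M^\star_{12}M_{12}^{\star\top}\succeq0$ and $\theta=(u^\top\Theta u)^{1/2}$. Then
$$u'^\top Hu=(1+b_+)\sigma q+b_+p\tau-u'^\top\Theta u.$$
The left side is at most $C\eta$ in absolute value, and $|u'^\top\Theta u|\le\sqrt{b_+}\,\theta$ by Cauchy–Schwarz. Hence
$$|\tau|\lesssim_\star\sigma+\theta+\eta.\tag{4.7}$$

**Step 4: The second-order condition.** We have $u^\top Hu=(1+b_+)\sigma^2+b_+p^2-\theta^2$ and $u'^\top Hu'\ge(1+b_-)q^2$. Treating $H'$ similarly gives
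$$G\le b_+p^2-(1+b_-)q^2-\theta^2+C\sigma^2,\qquad G'\le a_+q^2-(1+a_-)p^2+C\sigma^2.$$
Put $\rho=\sqrt{a_+b_+}$, and test the Hessian in (4.4) on the vector $(\sqrt{a_+}\,q,\sqrt{b_+}\,p)$:
$$\begin{aligned}2\rho pq(pq+\sigma\tau)&\le a_+q^2G+b_+p^2G'+C\eta\\&\le2\rho^2p^2q^2-\big[a_+(1+b_-)q^4+b_+(1+a_-)p^4\big]-a_+q^2\theta^2+C(\sigma^2+\eta).\end{aligned}$$
By AM–GM, the bracket is at least $2\rho\sqrt{(1+a_-)(1+b_-)}\,p^2q^2$. Rearranging and using (4.7),
$$2\rho\,\beta\,p^2q^2\le-a_+q^2\theta^2+C\sigma\theta+C(\sigma^2+\eta)\lesssim_\star\sigma^2+\eta.$$
The last inequality completes the square in $\theta$. Since $p,q\gtrsim_\star1$, the claim follows. ∎

### 4.3 Error decomposition and concluding the proof

Let $\eta=\epsilon+\zeta\le c\beta\sigma_r^\star$ with $c$ small. Every pair covered by Proposition 4.2 then satisfies
$$\sigma\gtrsim_\star\sqrt\beta\,\nu\ge\sqrt\beta\,\sigma_r^\star,\qquad\eta\le\sigma/2.\tag{4.8}$$

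**Existence.** At a maximizer of $F_Y$, we have $\sigma_r(PY_{11}Q)\ge\sigma-\epsilon>0$. By Lemma 4.1, $\Pi_{P,Q}Y$ has a rank-$r$ completion, and this attains $\mathcal L_r$.

**Conditioning.** Let $\hat M$ be a $\zeta$-minimizer with observed blocks supported by $(P,Q)$. By (4.2), $F_Y(P,Q)\ge\max F_Y-\zeta^2$ and $\|\hat M_\Omega-\Pi_{P,Q}Y\|_F\le\zeta$. Therefore
$$\|\hat M_{11}-X\|\le\eta,\qquad\|\hat M_{21}-M^\star_{21}Q\|\le\eta.$$
So $\sigma_r(\hat M_{11})\ge\sigma/2$, and (4.8) gives the first claim of (b).

**From training error to test error.** For $h$ in the range of $Q$, we have $\|\hat M_{11}h\|\ge\frac12\|Xh\|\ge\frac\sigma2\|h\|$. Since $\|P^\perp M\|\le\nu$,
$$\|\hat M_{21}h\|\le\sqrt{a_+}\big(\|Xh\|+\nu\|h\|\big)+\eta\|h\|\lesssim_\star\beta^{-1/2}\|\hat M_{11}h\|.$$
Thus $\hat L=\hat M_{21}\hat M_{11}^+$ has $\|\hat L\|\lesssim_\star\beta^{-1/2}$. Lemma 4.1 gives $\hat M_{2j}=\hat L\hat M_{1j}$.

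By (2.2), $A_2=LA_1$ and $B_2=RB_1$ for operators with $\|L\|^2\le a_+$ and $\|R\|^2\le b_+$. In particular, $M^\star_{i2}=M^\star_{i1}R^\top$. Substitution verifies
$$\Delta_{22}=\hat L\Delta_{12}+\Delta_{21}R^\top-\hat L\Delta_{11}R^\top,$$
so $\|\Delta_{22}\|_F^2\lesssim_\star\beta^{-1}\|\Delta_\Omega\|_F^2$.

**Training error.** Let $M_{[r]}$ be a rank-$r$ truncated SVD of $M$, and set $N=\binom{I}{L}M_{[r]}\begin{pmatrix}I&R^\top\end{pmatrix}$. Then
$$\|(N-M^\star)_\Omega\|_F^2\le(1+a_++b_+)\,\mathsf{tail}_2(r).\tag{4.9}$$
Each block of $\hat M-N$ has rank at most $2r$. Expanding $\mathcal L(\hat M)\le\mathcal L(N)+\zeta^2$ therefore gives
$$\|\Delta_\Omega\|_F^2\le\|(N-M^\star)_\Omega\|_F^2+2\epsilon\sqrt{6r}\,\|(\hat M-N)_\Omega\|_F+\zeta^2.\tag{4.10}$$
The triangle inequality and AM–GM yield $\|\Delta_\Omega\|_F^2\lesssim_\star\mathsf{tail}_2(r)+r\epsilon^2+\zeta^2$. ∎

## 5 Conclusion

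In the three-block model, a single inequality between covariance ratios and block weights decides whether least squares is guaranteed to extrapolate. Three questions remain open. We do not know whether an infinite-rank target can defeat every rank when $2\le\kappa_{\rm cov}<3$. We do not show that gradient descent reaches a local minimizer. We also do not treat training distributions that fail to be product measures within each block.

## A Detailed Related Work

**Completing a missing block.** The model, the notion of $\alpha$-conditioning and the translation from embeddings to matrices are due to SGZ. Cai, Cai and Zhang (2016) obtain error proportional to the spectral tail with a specialized estimator, assuming a constant-factor gap at rank $r$.

Shah et al. (2020), Bai and Ng (2021), Agarwal et al. (2023) and Yan and Wainwright (2024) treat low-rank signals with small or random residuals. The sub-block conditioning assumption of Yan and Wainwright is a two-sided condition like (2.2). The extrapolation bounds used by Netanyahu et al. (2023) and Jung et al. (2026) assume a well-conditioned low-rank target.

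Liu et al. (2018) give relative condition number criteria for exact recovery by nuclear-norm and related minimum-norm programs. Capponi and Stojnic (2024) analyze nuclear-norm completion of a block in a random model. Both concern different estimators from ours.

**Least squares with missing data.** Gillis and Glineur (2011) prove NP-hardness and give an example where the infimum is not attained. In our notation, that example has a zero top block and nonzero off-diagonal blocks, so it violates (2.2) for all constants. Shapiro et al. (2018) study local well-posedness near exactly low-rank data. Chen and Li (2019) bound local minima under rank mismatch, with random sampling and a regularizer.

**Techniques.** Eliminating linear variables as in Section 4.1 is variable projection (Golub and Pereyra, 1973). Optimizing over pairs of subspaces is standard in matrix completion (Keshavan et al., 2010). The idea that local optimality can force conditioning appears in rank-revealing factorizations, where the objective is a determinant (Gu and Eisenstat, 1996). To our knowledge, Proposition 4.2 and the threshold it yields are new.

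## B Local Minimizers: Proof of Theorem 2(c)

Let $(\hat A,\hat B)$ be a local minimizer, and let $\hat M=\hat A\hat B^\top$.

**The top factors are injective.** By (4.1), $\sigma_r(Y_{12})\ge\sqrt{b_-}\,\sigma_r^\star-\epsilon>0$. Suppose $\hat A_1h=0$ for a unit vector $h$. Then $\hat A_1\hat B_2^\top$ has rank less than $r$, so $Z=Y_{12}-\hat A_1\hat B_2^\top\ne0$.

Choose vectors $k,l$ with $k^\top Zl\ne0$, and perturb the factors to $\hat A_1+s\,kh^\top$ and $\hat B_2+t\,lh^\top$. At the origin, $\partial_t^2\mathcal L=0$ and $\partial_s\partial_t\mathcal L=-2k^\top Zl\ne0$. The Hessian is indefinite, a contradiction. The same argument applies to $\hat B_1$.

**Their ranges locally maximize $F_Y$.** Let $P,Q$ project onto the ranges of $\hat A_1,\hat B_1$. Take $(P',Q')$ near $(P,Q)$, and a triple $N_\Omega$ near $\hat M_\Omega$ that it supports. This triple is represented by
$$B_1'=Q'\hat B_1,\qquad A_i'=N_{i1}(B_1'^\top)^+,\qquad B_2'^\top=(A_1')^+N_{12},$$
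and these factors are near $(\hat A,\hat B)$.

Applying (4.2) with $(P',Q')=(P,Q)$ shows that $\hat M_\Omega=\Pi_{P,Q}Y$. Applying it to $N_\Omega=\Pi_{P',Q'}Y$ shows that $(P,Q)$ is a local maximizer. Proposition 4.2 and the argument of Section 4.3 now give the conditioning bound and $\|\Delta_{22}\|_F^2\lesssim_\star\beta^{-1}\|\Delta_\Omega\|_F^2$.

**Training error.** Let $W=(Y_{11}Q,\ Y_{12})$. The projection $P$ locally maximizes $\operatorname{tr}(PWW^\top)$. The first-order condition makes its range invariant under $WW^\top$, and the second-order condition makes it a top-$r$ eigenspace. Hence $(\hat M_{11},\hat M_{12})=PW$ is a best rank-$r$ approximation of $W$.

Compare it, as in (4.10), with $(N_{11}Q,N_{12})$ for the matrix $N$ of (4.9). This gives
$$\|\hat M_{11}-MQ\|_F^2+\|\Delta_{12}\|_F^2\lesssim_\star\mathsf{tail}_2(r)+r\epsilon^2.$$
By symmetry, $\|\Delta_{21}\|_F^2$ obeys the same bound. The remaining part of $\Delta_{11}$ satisfies
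$$a_-\|MQ^\perp\|_F^2\le\|M^\star_{21}Q^\perp\|_F^2=\|\Delta_{21}Q^\perp\|_F^2.\qquad∎$$

## C Analysis of ERM: Proof of Theorem 3

Consider a predictor with training excess risk $\mathcal R$. Its excess loss is bounded by $O(\bar B^4)$ and has variance $O(\bar B^4\mathcal R)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every predictor in the class has empirical excess risk within $O(\sqrt{\mathcal R\,\mathsf{Stat}}+\mathsf{Stat})$ of $\mathcal R$.

On this event, the training risk of ERM exceeds the best value $\mathcal R_0$ in the class by $O(\sqrt{\mathcal R_0\,\mathsf{Stat}}+\mathsf{Stat})$. By (4.9), $\mathcal R_0\lesssim_\star\mathsf{tail}_2(r)+\mathsf{Apx}$. So ERM is a $\zeta$-minimizer of the noiseless problem, with
$$\zeta^2\lesssim_\star\mathsf{Apx}+\mathsf{Stat}+\sqrt{\mathsf{tail}_2(r)\,\mathsf{Stat}}.$$
Apply Theorem 2 with $\epsilon=0$, followed by (2.1), test coverage and AM–GM. ∎

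## D Lower Bounds: Proof of Theorem 4

### D.1 Diagonal targets

Let $M=\operatorname{diag}(m_k)$, with $m_k>0$ summable. Give each coordinate one of two types, and define diagonal matrices $J,K$ by
$$(J_{kk},K_{kk})=(a_-,b_+)\ \text{ for type I},\qquad(J_{kk},K_{kk})=(a_+,b_-)\ \text{ for type II}.$$
Set $A_1=B_1=M^{1/2}$, $A_2=(JM)^{1/2}$ and $B_2=(KM)^{1/2}$. Then (2.2) holds, and the noiseless objective is
$$F(P,Q)=\operatorname{tr}(PMQM)+\operatorname{tr}(PKM^2)+\operatorname{tr}(QJM^2).$$

To obtain embeddings, let population $i$ put mass $\pi_k=m_k/\operatorname{tr}M$ on the point $(i,k)$. Set $f^\star(1,k)=A_1e_k/\sqrt{\pi_k}$ and $f^\star(2,k)=\sqrt{w_{11}/w_{21}}\,A_2e_k/\sqrt{\pi_k}$, and define $g^\star$ similarly. These embeddings are bounded, and $\Sigma_{f,1}=\Sigma_{g,1}=M$.

**Lemma D.1.** *Suppose that at every maximizer of $F$, the matrix $PMQ$ has rank less than $r$, while $(PMQ,\ PM^\star_{12})$ and $\binom{PMQ}{M^\star_{21}Q}$ have rank $r$. Then least squares diverges at rank $r$.*

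*Proof.* By (4.2), a minimizer $\hat A\hat B^\top$ would have observed blocks $\Pi_{P,Q}M^\star_\Omega$ for some maximizer $(P,Q)$. The two rank-$r$ conditions make $\hat A_1$ and $\hat B_1$ injective. Then $PMQ=\hat A_1\hat B_1^\top$ has rank $r$, a contradiction. So no minimizer exists.

If a minimizing sequence had a subsequence with bounded $(2,2)$-blocks, a further subsequence would converge weakly. The limit would have rank at most $r$, because its minors of order $r+1$ vanish. By weak lower semicontinuity it would be a minimizer. ∎

### D.2 Parts (a) and (b)

Choose $p=1$ and $q>0$ with $a_+(1+b_-)q^4=b_+(1+a_-)p^4$. This is the equality case of AM–GM in Step 4. Take $d$ coordinates of type I with $m_k=p$, and $d$ of type II with $m_k=q$. With $\lambda=\sqrt{b_+/a_+}\,p/q$, direct substitution gives
$$b_+p^2-(1+b_-)q^2=(1-\beta)\lambda pq,\qquad a_+q^2-(1+a_-)p^2=(1-\beta)\lambda^{-1}pq.$$

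Split $P$ and $Q$ into blocks by type. Put $\xi=\operatorname{tr}P_{\rm II,II}$, $\xi'=\operatorname{tr}Q_{\rm I,I}$ and $F_0=r(b_+p^2+a_+q^2)$. Then
$$\operatorname{tr}(PKM^2)+\operatorname{tr}(QJM^2)=F_0-(b_+p^2-b_-q^2)\xi-(a_+q^2-a_-p^2)\xi',$$
$$\operatorname{tr}(PMQM)\le p^2\xi'+q^2\xi+pq\big(\lambda\|P_{\rm I,II}\|_F^2+\lambda^{-1}\|Q_{\rm I,II}\|_F^2\big).$$
Idempotence gives $\|P_{\rm I,II}\|_F^2=\xi-\|P_{\rm II,II}\|_F^2$ and $\|Q_{\rm I,II}\|_F^2=\xi'-\|Q_{\rm I,I}\|_F^2$. Hence
$$\frac{F(P,Q)-F_0}{pq}\le\lambda\big(\beta\xi-\|P_{\rm II,II}\|_F^2\big)+\lambda^{-1}\big(\beta\xi'-\|Q_{\rm I,I}\|_F^2\big).\tag{D.1}$$
For $r\le d$, the value $F_0$ is attained by any pair with $\xi=\xi'=0$.

If $\beta\le0$, then (D.1) shows that these pairs are the only maximizers. They have $PMQ=0$, while $PM^\star_{12}$ and $M^\star_{21}Q$ have rank $r$. Lemma D.1 proves (a).

For (b), take $d=r=1$. The numbers $q$ and $\lambda$ lie between $c$ and $C$. At a maximizer $(uu^\top,vv^\top)$, (D.1) gives $\lambda\xi^2+\lambda^{-1}\xi'^2\le\beta(\lambda\xi+\lambda^{-1}\xi')$. Thus $\xi,\xi'\lesssim_\star\beta$, and
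$$\sigma_1(\hat M_{11})=|u^\top Mv|\le p\sqrt{\xi'}+q\sqrt\xi\lesssim_\star\sqrt\beta.$$
This number is nonzero by Theorem 2. For small $\beta$, Lemma 4.1 gives
$$\|\hat M_{22}\|_F^2=\frac{\|M_{12}^{\star\top}u\|^2\,\|M^\star_{21}v\|^2}{(u^\top Mv)^2}\ge\frac{a_+b_+p^2q^2(1-\xi)(1-\xi')}{(u^\top Mv)^2}\gtrsim_\star\frac1\beta.$$
Since $\|M^\star_{22}\|_F$ and $\mathsf{tail}_2(1)$ are at most $C$, part (b) follows. ∎

### D.3 Part (c)

At each level $j\ge1$, place one coordinate of each type with $m_k^2=2^{-j}$. Fix $r$, and let $\ell=\lfloor(r-1)/2\rfloor$. Call the first $\ell$ levels *full*, the next $r-2\ell\in\{1,2\}$ levels *split*, and the rest *empty*.

Let $P^\circ$ project onto the full levels and the type I coordinates of the split levels. Define $Q^\circ$ likewise with type II. Both have rank $r$. We show that $(P^\circ,Q^\circ)$ is the unique maximizer.

Let $H=M(Q^\circ+K)M$ and $H'=M(P^\circ+J)M$, which are diagonal. Choose $\mu>0$ so that $t=m_k^2/\mu$ equals $0.6$ on the split level if $r$ is odd, and equals $0.8$ and $0.4$ on the two split levels if $r$ is even. Put $h_k=|H_{kk}-\mu|$ and $h_k'=|H'_{kk}-\mu|$. The table gives the values for type I coordinates. For type II, exchange $H$ and $H'$.

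| Level | $t$ | $(H_{kk},H'_{kk})/\mu$ | $4h_kh_k'/\mu^2$ |
|---|---|---|---|
| full | $\ge1.2$ | $(4t,\ t)$ | $4(4t-1)(t-1)\ge2t^2$ |
| split | $0.4,\ 0.6,\ 0.8$ | $(3t,\ t)$ | $0.48,\ 1.28,\ 1.12$ |
| empty | $\le0.3$ | $(3t,\ 0)$ | $\ge0.4$ |

In every case $4h_kh_k'>m_k^4$. Also, $H_{kk}>\mu$ exactly on the coordinates of $P^\circ$, and $H'_{kk}>\mu$ exactly on those of $Q^\circ$.

For any rank-$r$ pair, put $D=P-P^\circ$ and $D'=Q-Q^\circ$. Both have trace zero. Idempotence gives $\sum_lD_{kl}^2=|D_{kk}|$, and $D_{kk}(H_{kk}-\mu)\le0$. The same holds for $D'$ and $H'$. Therefore
$$\begin{aligned}F(P,Q)-F(P^\circ,Q^\circ)&=\operatorname{tr}\big(D(H-\mu I)\big)+\operatorname{tr}\big(D'(H'-\mu I)\big)+\operatorname{tr}(DMD'M)\\&=-\frac12\sum_{k,l}\Big[(h_k+h_l)D_{kl}^2+(h_k'+h_l')D_{kl}'^2-2m_km_lD_{kl}D_{kl}'\Big].\end{aligned}$$
Each bracket is a positive definite quadratic form, because
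$$(h_k+h_l)(h_k'+h_l')\ge4\sqrt{h_kh_k'h_lh_l'}>m_k^2m_l^2.$$
So $(P^\circ,Q^\circ)$ is the unique maximizer.

Its top block $P^\circ MQ^\circ$ has rank $2\ell<r$. The other two matrices in Lemma D.1 have Gram matrices $P^\circ HP^\circ$ and $Q^\circ H'Q^\circ$, which have rank $r$. Least squares therefore diverges at rank $r$, and $r$ was arbitrary. ∎
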